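# ON THE MINIMAX ESTIMATION OF A PROBABILITY DENSITY FROM PAIRWISE INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Watson and Leadbetter found the least mean integrated square error (M.I.S.E.) $J_n^*(f)$ that a kernel estimator can have at a density $f$. Their calculation uses only the modulus of the characteristic function and the pairwise independence of the observations. We show that on a circle or torus no estimator of any form makes asymptotically better use of this information. If $f$ has some positive Sobolev smoothness and is not a trigonometric polynomial, then the minimax M.I.S.E., over all densities whose Fourier coefficients are dominated by those of $f$ and all pairwise independent samples, is asymptotic to $J_n^*(f)$, constant included. For algebraically decreasing coefficients on the circle, this fails under four-wise independence. We also determine the minimax risk under pairwise or three-wise independence, within absolute constants, for every convex and centrally symmetric class of densities, every squared seminorm loss and every $n\ge2$.

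**1. Introduction.** Watson and Leadbetter [18] studied the kernel estimators

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\delta(x-X_i),\qquad \delta\in L^2. \tag{1.1}$$

Write $\Phi_g$ for the Fourier transform of $g$. They showed that the M.I.S.E. at a square integrable density $f$ is least when $\Phi_\delta=n|\Phi_f|^2/(1+(n-1)|\Phi_f|^2)$, and that it then equals

$$J_n^*(f)=\frac1{2\pi}\int\frac{|\Phi_f(t)|^2(1-|\Phi_f(t)|^2)}{1+(n-1)|\Phi_f(t)|^2}\,dt. \tag{1.2}$$

In their terminology $\Phi_f$ *decreases algebraically of degree* $p$ if $|t|^{2p}|\Phi_f(t)|^2\to K>0$. For $p>\frac12$ they proved that in this case

$$n^{1-1/(2p)}J_n^*(f)\to\frac{K^{1/(2p)}}{2\pi}\int\frac{dt}{1+|t|^{2p}}. \tag{1.3}$$

Watson [17] gave the analogue of (1.2) for orthogonal series.

One would like to know whether $J_n^*$ measures the difficulty of the problem, or only the limitations of the form (1.1). For independent observations much is known. Efromovich and Pinsker [9] proved that linear estimators are asymptotically minimax over ellipsoids, and Rigollet [16] and Efromovich [8] obtained sharp adaptive results on the line. But knowledge of $|\Phi_f|$ bounds each frequency separately. For such classes Donoho, Liu and MacGibbon [7] found, in the Gaussian model, that linear estimators lose a factor which is at most 1.25 but in general exceeds 1. Over other classes they lose a power of $n$, as Donoho, Johnstone, Kerkyacharian and Picard [5] showed.

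These improvements use an assumption which (1.2) does not need, since the M.I.S.E. of (1.1) involves only the joint distributions of pairs. We therefore compare (1.1) with all estimators under the weaker assumption. A sample $X_1,\dots,X_n$ is *$k$-wise independent from $f$* if each $X_i$ has density $f$ and any $k$ or fewer of them are independent. For a class $\mathcal F$ of densities and $n\geq2$, the *minimax risk* is

$$M_{n,k}(\mathcal F)=\inf_{\hat f}\ \sup\ E\|\hat f-f\|^2. \tag{1.4}$$

The infimum is over all estimators. The supremum is over all $f\in\mathcal F$ and all $k$-wise independent samples of size $n$ from $f$. Thus $M_{n,k}$ decreases with $k$, and $M_{n,n}$ is the usual minimax risk. The norm is that of $L^2$ unless another is named.

Work on dependent data, such as Asin and Johannes [3], generally seeks conditions under which the rates of the independent case persist. Our task is the opposite one of constructing samples which are exactly pairwise independent and as uninformative as possible. The closest constructions we know concern random signs. Alon, Goldreich and Mansour [1] and O'Donnell and Zhao [15] turn a distribution into a $k$-wise independent one when its low order correlations are small in total. Lemma 1 below adapts their idea, but the main correlations we must cancel are small only in operator norm. Narayanan [14] showed that the maximum of a pairwise independent random walk can be of order $n^{1/2}\log n$. His matching upper bound uses a quadratic form of small trace, as does ours in Section 4.

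In Section 2 we prove that on a torus, under a mild smoothness condition, the optimum kernel estimator is asymptotically minimax for $k=2$. The constant in (1.3) is then obtained as an exact minimax constant for densities on an interval.

Section 3 contains a general construction of three-wise independent samples. In Section 4 it is used to evaluate $M_{n,2}$ and $M_{n,3}$, within absolute constants, for all symmetric convex classes.

Section 5 returns to the line. For a bounded density of compact support with algebraic decrease, the order in (1.3) is shown to be unimprovable for $k\le3$, even in a family with two parameters.

**2. The exact minimax M.I.S.E.** Here densities are defined on the torus $[0,1)^d$, $\Phi_g(j)=\int e^{2\pi i j\cdot x}g(x)\,dx$, and $j$ runs over the non-zero points of $\mathbb Z^d$. Suppose $\Phi_\delta(0)=1$ and the numbers $\Phi_\delta(j)=\lambda_j$ are real. For every pairwise independent sample from $g$, the M.I.S.E. of (1.1) is

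$$\sum_j\Big[\lambda_j^2(1-|\Phi_g(j)|^2)/n+(1-\lambda_j)^2|\Phi_g(j)|^2\Big]. \tag{2.1}$$

Its minimum $J_n^*(g)$ is (1.2) with $\sum_j$ in place of $(1/2\pi)\int dt$.

By a *spectrum* we mean a sequence $s$ with $s_j=s_{-j}\ge0$. Let $\mathcal D(s)$ be the class of densities $g$ with $|\Phi_g(j)|^2\le s_j$ for all $j\neq0$, and put

$$I_n(s)=\sum_j\frac{s_j}{1+ns_j}.$$

The main theorem is proved in 2A. It is applied to algebraic decrease in 2B, and four-wise independence is considered in 2C.

2A. *The asymptotic minimax property of the optimum kernel.*

THEOREM. *Let $S$ be a convex set of spectra with a non-zero member. Suppose that, for some $\alpha>0$ and $L<\infty$, $\sum|j|^\alpha s_j\le L$ for all $s\in S$. Let $\mathcal F=\bigcup_{s\in S}\mathcal D(s)$. Then*

$$M_{n,2}(\mathcal F)\sim\sup_{s\in S}I_n(s)\quad\text{as } n\to\infty, \tag{2.2}$$

*and there are kernel estimators which are asymptotically minimax.*

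*In particular, let $f$ be a density, not a trigonometric polynomial, with $\sum|j|^\alpha|\Phi_f(j)|^2<\infty$ for some $\alpha>0$. Then*

$$M_{n,2}\big(\{g:|\Phi_g|\le|\Phi_f|\}\big)\sim J_n^*(f), \tag{2.3}$$

*and the optimum kernel estimator for $f$ is asymptotically minimax over this class.*

The proof depends on two lemmas. The first removes a small error in the distribution of pairs.

LEMMA 1. *Let $P$ be an exchangeable law for $(X_1,\dots,X_n)$ under which $(X_1,X_2)$ has density $g(x)g(x')(1+r(x,x'))$, where $g$ is a density and $|r|\le\beta$. Then there is a law $Q$, pairwise independent from $g$, with $P\le(1+2n^2\beta)Q$.*

PROOF. Put $r_1(x)=\int r(x,x')g(x')\,dx'$, so that $\int r_1g=0$. Let

$$H(x_1,\dots,x_n)=\sum_{i<l}r(x_i,x_l)-(n-2)\sum_ir_1(x_i).$$

Then $|H|\le\eta=2n^2\beta$. Under the product law $g^{\otimes n}$, the conditional mean of $H$ given $x_i,x_l$ is $r(x_i,x_l)$. Hence $Q=[P+(\eta-H)g^{\otimes n}]/(1+\eta)$ is a probability law under which every pair has density $g(x)g(x')$. ∎

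For the second lemma fix $0<\epsilon<1$ and $s\in S$. Positive constants $c,C$ will depend only on $\epsilon,\alpha,L,d$. Put $\gamma=\alpha/(\alpha+d)$, and call a quantity *negligible* if it is at most $Cn^Ce^{-cn^\gamma}$.

The functions $e_j(x)=\cos2\pi j\cdot x+\sin2\pi j\cdot x$ are orthonormal. If $g=1+\sum\theta_je_j$, then $|\Phi_g(j)|^2=(\theta_j^2+\theta_{-j}^2)/2$. In the construction we use only those $j$ with $|j|\le n^{2/\alpha}$ and $s_j>0$. For these, define

$$\tau_j^2=\min\Big(s_j,\frac1{\epsilon n}\Big),\qquad\kappa_j=\min\Big(1,\frac{ns_j}\epsilon\Big),\qquad\sigma_j^2=\frac{1-\epsilon}n\Big(2\kappa_j-\frac{n-2}n\kappa_j^2\Big), \tag{2.4}$$

and $\rho_j^2=\tau_j^2+\sigma_j^2$. Splitting the sum at $|j|=n^{1/(\alpha+d)}$ shows that $\sum\min(s_j,1/n)\le Cn^{-\gamma}$. Therefore

$$\sum\rho_j^2\le Cn^{-\gamma},\qquad\sum\kappa_j\le Cn^{1-\gamma}. \tag{2.5}$$

Let $(\theta_j,Y_j)$ be independent pairs in which $\theta_j=\pm\tau_j$ with equal probabilities, $Y_j=\pm\rho_j$, and $E(Y_j\mid\theta_j)=\theta_j$. The conditional variance of $Y_j$ is then $\sigma_j^2$. As in Hodges and Lehmann [12], two-valued observations are used to make the Bayes estimate linear. Indeed $E(\theta_j\mid Y)=\tau_j^2Y_j/\rho_j^2$, so that

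$$E\big(\theta_j-E(\theta_j\mid Y)\big)^2=\frac1{\tau_j^{-2}+\sigma_j^{-2}}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{s_j}{1+ns_j}. \tag{2.6}$$

The inequality follows from $\tau_j^{-2}\le s_j^{-1}+\epsilon n$ and $\sigma_j^{-2}\le(n+\epsilon s_j^{-1})/(1-\epsilon)$.

Write $u=\sum\theta_je_j$, $y=\sum Y_je_j$ and $g_\theta=1+u$. Call $\theta$ *regular* if $\sup|u|\le\epsilon/3$. In that case $g_\theta\in\mathcal D(s)$ and $g_\theta\ge\frac23$.

LEMMA 2. *The probability that $\theta$ is not regular is negligible. Moreover, there is a sample $X_1,\dots,X_n$, conditionally independent of $\theta$ given $Y$, with the following property. Given any regular $\theta$, the sample is exchangeable, and the density of $(X_1,X_2)$ differs from $g_\theta(x)g_\theta(x')$ by a uniformly negligible amount.*

PROOF. Most of the observations will be uniform. The rest are used to cancel the fluctuation of these at the relevant frequencies and to put $y$ in its place.

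Let $U_i$ be uniform on the torus, and let $B_i$ be 1 with probability $\epsilon$ and 0 otherwise. All these variables are independent of one another and of $(\theta,Y)$. Put

$$G(x,x')=\sum\kappa_je_j(x)e_j(x'),\qquad w(x)=\frac1n\sum_{i=1}^n(1-B_i)G(x,U_i),\qquad\zeta=\frac{y-w}\epsilon.$$

Let $\bar\zeta=\zeta$ if $\sup|\zeta|\le1$, and $\bar\zeta=0$ otherwise. If $B_i=0$, set $X_i=U_i$. Draw the other $X_i$ independently from the density $1+\bar\zeta$. The conditional independence and the exchangeability are clear.

When $B_i=1$, the function $\bar\zeta$ does not involve $U_i$, so drawing $X_i$ amounts to weighting $U_i$ by $1+\bar\zeta(U_i)$. The density of $(X_1,X_2)$ given $\theta$ is therefore

$$E'\big[(1+B_1\bar\zeta(x))(1+B_2\bar\zeta(x'))\big], \tag{2.7}$$

where $E'$ denotes expectation given $\theta$, $U_1=x$, $U_2=x'$. Since $\int G(x,x')\,dx'=0$, we have

$$E'[B_1\zeta(x)]=u(x)-\frac{1-\epsilon}nG(x,x'),$$

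with the corresponding formula for $E'[B_2\zeta(x')]$, and

$$E'[B_1B_2\zeta(x)\zeta(x')]=u(x)u(x')+\sum\Big(\sigma_j^2+\frac{(n-2)(1-\epsilon)}{n^2}\kappa_j^2\Big)e_j(x)e_j(x').$$

By (2.4) the terms in $e_j(x)e_j(x')$ cancel. Thus (2.7), with $\zeta$ in place of $\bar\zeta$, is exactly $g_\theta(x)g_\theta(x')$.

It remains to bound the effect of truncation. At a fixed point $z$, Hoeffding's inequality and (2.5) show that $|u(z)|>\epsilon/6$ has negligible probability. The same holds for $|y(z)-u(z)|>\epsilon/6$, given $\theta$. The summands of $w(z)$ are independent, have mean zero and are bounded by $Cn^{-\gamma}$, and their variances total at most $Cn^{-\gamma}$. By Bernstein's inequality, $|w(z)|>\epsilon/6$ has negligible probability, whatever the values of the first two summands.

The trigonometric polynomials $u,y,w$ and their gradients are always bounded by $Cn^C$. Applying the preceding bounds on a grid of $Cn^C$ points, we find that each of $\sup|u|$, $\sup|y-u|$, $\sup|w|$ exceeds $\epsilon/3$ with negligible probability. This proves the first assertion. It also shows that $\bar\zeta\ne\zeta$ has negligible probability, given a regular $\theta$ and any $U_1,U_2$. As $|\zeta|\le Cn^C$, the replacement of $\bar\zeta$ by $\zeta$ changes (2.7) negligibly. ∎

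PROOF OF THE THEOREM. Let $\hat f$ be an estimator whose maximum risk in (1.4), with $k=2$, is $M$. Let $\hat\theta_j$ be the point of $[-\tau_j,\tau_j]$ nearest to $\int\hat fe_j$. Then

$$\sum(\hat\theta_j-\theta_j)^2\le\min(\|\hat f-g_\theta\|^2,\,4L).$$

Apply $\hat f$ to the sample of Lemma 2. For regular $\theta$, Lemma 1 bounds its risk by $(1+\eta)M$, with $\eta$ negligible. Hence

$$E\sum(\hat\theta_j-\theta_j)^2\le(1+\eta)M+\eta',$$

with $\eta'$ negligible. The sample depends on $\theta$ only through $Y$, so each term on the left is bounded below by (2.6). The frequencies $|j|>n^{2/\alpha}$ contribute at most $L/n^2$ to $I_n(s)$. Thus

$$(1+\eta)M+\eta'\ge\frac{1-\epsilon}{1+\epsilon}\big(I_n(s)-L/n^2\big),$$

uniformly for $s\in S$. Since $n\sup_SI_n(s)$ is bounded away from zero and $\epsilon$ is arbitrary, the lower bound in (2.2) follows.

For the upper bound, (2.1) is at most

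$$R(\lambda,s)=\sum\big[\lambda_j^2/n+(1-\lambda_j)^2s_j\big]$$

on $\mathcal D(s)$. The minimum of $R$ over $\lambda$ is $I_n(s)$, attained at $\lambda_j=ns_j/(1+ns_j)$. These minimizers lie in the set of even sequences with $0\le\lambda_j\le1$ and $\sum\lambda_j^2\le nL$, which is convex and compact in the product topology. On this set $R$ is finite, convex and lower semicontinuous in $\lambda$, and it is affine in $s$. Under these conditions the minimax theorem of Fan [10] gives $\min_\lambda\sup_SR=\sup_S\min_\lambda R=\sup_SI_n(s)$. This proves (2.2).

Finally take $S$ to consist of the single spectrum $s=|\Phi_f|^2$. If $\lambda^*$ corresponds to the optimum kernel for $f$, then

$$J_n^*(f)\le I_n(s)\le R(\lambda^*,s)\le J_n^*(f)+\|f\|^2/n.$$

Infinitely many $s_j$ are positive, so $nI_n(s)\to\infty$. The four quantities are therefore asymptotically equal, which gives (2.3) and the last assertion. ∎

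2B. *Algebraic decrease.* A density on an interval of length $\ell$ is determined by its characteristic function at the multiples of $2\pi/\ell$. If the modulus is bounded at these frequencies, the constant of (1.3) appears, whatever the value of $\ell$.

THEOREM. *Let $f$ be a density on the line with $|t|^{2p}|\Phi_f(t)|^2\to K>0$, where $p>\frac12$. Fix $\ell>0$, and let $\mathcal F$ consist of the densities $g$ on $[0,\ell]$ with $|\Phi_g(t)|\le|\Phi_f(t)|$ for all $t\in(2\pi/\ell)\mathbb Z$. Then $M_{n,2}(\mathcal F)\sim J_n^*(f)$.*

PROOF. Put $s_j=|\Phi_f(2\pi j/\ell)|^2$ and take $0<\alpha<2p-1$. After a change of scale, (2.2) gives $M_{n,2}(\mathcal F)\sim I_n(s)/\ell$. Any fixed finite set of terms contributes $O(1/n)$. Hence, by comparison of a monotone sum with an integral,

$$\frac{I_n(s)}\ell\sim\frac1\ell\sum_j\frac1{n+|2\pi j/\ell|^{2p}/K}\sim\frac1{2\pi}\int\frac{dt}{n+|t|^{2p}/K}.$$

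The result now follows from (1.3). ∎

2C. *Four-wise independence.* The equality (2.3) is destroyed by a little more independence.

THEOREM. *Let $d=1$, and suppose $|j|^{2p}s_j$ has a finite positive limit, where $p>\frac12$. Then $\limsup M_{n,4}(\mathcal D(s))/I_n(s)<1$.*

PROOF. Fix $j$ and $g\in\mathcal D(s)$. Put $c=ns_j$, $\lambda=c/(1+c)$, $\vartheta=n^{1/2}\Phi_g(j)$, and write $n^{-1/2}\sum_le^{2\pi ijX_l}=\vartheta+\xi$. The linear estimate $z=\lambda(\vartheta+\xi)$ satisfies

$$E|z-\vartheta|^2\le\lambda-(1-\lambda)^2(c-|\vartheta|^2).$$

Project $z$ onto the disc of radius $c^{1/2}$ about 0, which contains $\vartheta$. The mean square error of the projected estimate is at most

$$\lambda-(1-\lambda)^2(c-|\vartheta|^2)-E(|z|-c^{1/2})_+^2. \tag{2.8}$$

The numbers $\lambda$ sum to $nI_n(s)$, which is of order $n^{1/(2p)}$. So is the number of $j$ with $2^{14}\le c\le2^{15}$. It suffices to show that for these $j$, and large $n$, (2.8) is less than $\lambda$ by an absolute constant.

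If $c^{1/2}-|\vartheta|>1/128$, then $c-|\vartheta|^2\ge1$, and the second term of (2.8) suffices. Otherwise let $\xi'$ be the component of $\xi$ in the direction of $\vartheta$. It has mean zero, and its variance lies between $\frac12-\frac12s_{2j}^{1/2}-s_j\ge\frac14$ and 1. Four-wise independence gives $E\xi'^4\le3+4/n\le4$. By Hölder's inequality $E|\xi'|\ge1/16$, so $E\xi'_+\ge1/32$. Now

$$|z|-c^{1/2}\ge\lambda(|\vartheta|+\xi'-c^{1/2}-c^{-1/2})\ge\lambda(\xi'-1/64),$$

and so the last expectation in (2.8) is at least $(\lambda/64)^2$. ∎

**3. A construction of three-wise independent samples.** The construction of Section 2 is sharp, but it needs smoothness and large $n$. We now give one which loses a constant and needs neither.

Let $P_0$ be a probability measure on any space, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_0)$. For a function $h$ with $|h|\le1$ and $\int h\,dP_0=0$, write $P_h=(1+h)P_0$. A random function $h$ of this kind, with finitely many possible values, will be called *diffuse* if

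$$E\langle h,\varphi\rangle^2\le\langle\varphi,\varphi\rangle/n\quad\text{for all }\varphi\in L^2(P_0). \tag{3.1}$$

Thus in each fixed direction $h$ is no larger, in mean square, than the sampling error. Each of its values may nevertheless be easy to distinguish from zero with $n$ independent observations.

THEOREM. *If $n\geq2$ and $h$ is diffuse, there is an exchangeable, three-wise independent law $Q$ with marginals $P_0$ such that*

$$Q\ge\tfrac1{362}\,E\big(P_h^{\otimes n}+P_{-h}^{\otimes n}\big). \tag{3.2}$$

We use two known facts, whose short proofs are included. The first is a form of the rounding argument of Krivine [13]. The second is the energy inequality for the least mean squares algorithm (Hassibi, Sayed and Kailath [11]); a related recursion is used for balancing vectors by Alweiss, Liu and Sawhney [2].

LEMMA 3. *Let $R$ be a real symmetric matrix with zero diagonal and $\|R\|_{\rm op}\le\frac12$. There is a random vector of signs $\varepsilon$, distributed as $-\varepsilon$, with $E\varepsilon_i\varepsilon_j=R_{ij}$ for $i\ne j$. Its law depends measurably on $R$.*

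PROOF. Let $S_{ij}=\sin(\pi R_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|S\|_{\rm op}\le\sinh(\pi/4)<1$. Take the signs of a centered normal vector with covariance $I+S$. Their correlations are $(2/\pi)\arcsin S_{ij}=R_{ij}$. ∎

LEMMA 4. *Let $z_1,\dots,z_n$ be vectors of length at most 1. Put $T_{ij}=0$ for $i\le j$, and*

$$T_{ij}=z_i^\top(I-z_{i-1}z_{i-1}^\top)\cdots(I-z_{j+1}z_{j+1}^\top)z_j\quad\text{for }i>j.$$

*Then $\|T\|_{\rm op}\le1$.*

PROOF. Given $a\in\mathbb R^n$, define $t_0=0$, $b_i=z_i^\top t_{i-1}$ and $t_i=t_{i-1}+(a_i-b_i)z_i$. Then $b=Ta$, and

$$|t_i|^2-|t_{i-1}|^2\le2(a_i-b_i)b_i+(a_i-b_i)^2=a_i^2-b_i^2.$$

Summation gives $|b|\le|a|$. ∎

PROOF OF THE THEOREM. Let $h$ equal $h_l$ with probability $\pi_l$, and let $v(x)$ be the vector with components $\pi_l^{1/2}h_l(x)$. Then $|v|\le1$ and $\int v\,dP_0=0$. Put $v_\varphi=\int v\varphi\,dP_0$. By (3.1) the map $\varphi\mapsto v_\varphi$ has norm at most $n^{-1/2}$. Its product with its adjoint is $\Sigma=\int vv^\top dP_0$, whose eigenvalues therefore lie in $[0,1/n]$.

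Let $q(x)$ be the average of $(1-x)^{i-j-1}$ over $1\le j<i\le n$. The average exponent is $(n-2)/3$, so $q(x)\ge\frac56$ for $0\le x\le1/(2n)$. By continuity, for each eigenvalue $\sigma$ of $\Sigma$ there is a number $w(\sigma)\in[0,1]$ with $w^2q(w^2\sigma/2)=\frac45$. The matrix $W=w(\Sigma)$ satisfies

$$W\,q(W\Sigma W/2)\,W=\tfrac45I. \tag{3.3}$$

Draw $U_1,V_1,\dots,U_n,V_n$ independently from $P_0$, and put $z_i=W(v(U_i)-v(V_i))/2$. Then $|z_i|\le1$ and $Ez_iz_i^\top=W\Sigma W/2$. Form $T$ as in Lemma 4. Given the $U_i$ and $V_i$, draw signs by Lemma 3 with $R=\pm(T+T^\top)/4$. Let $X_i$ be $U_i$ or $V_i$ according as $\varepsilon_i$ is $1$ or $-1$. Finally permute the $X_i$ at random. The two choices of sign in $R$ give two exchangeable laws $Q_+$ and $Q_-$.

Let $\varphi_1,\varphi_2,\varphi_3$ be bounded, with mean zero under $P_0$. For an exchangeable law write $m_r=E\prod_{i\le r}\varphi_i(X_i)$, where $1\le r\le\min(3,n)$. The law is three-wise independent with marginals $P_0$ if and only if all such $m_r$ vanish.

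Before the permutation, $\varphi(X_i)=\varphi^+(i)+\varepsilon_i\varphi^-(i)$, where $\varphi^\pm(i)=(\varphi(U_i)\pm\varphi(V_i))/2$. Expand a product of at most three such factors with distinct indices. The term containing no $\varepsilon_i$ has mean zero by independence. Terms containing one or three have mean zero by symmetry. The conditional means of the others are linear in $R$. Hence

$$m_1(Q_\pm)=0,\qquad m_3(Q_-)=-m_3(Q_+).$$

Also $E[z_i\varphi^-(i)]=Wv_\varphi/2$, and the factors of $T_{ij}$ are independent. For $i>j$ this gives

$$E[T_{ij}\varphi_1^-(i)\varphi_2^-(j)]=\tfrac14v_{\varphi_1}^\top W(I-W\Sigma W/2)^{i-j-1}Wv_{\varphi_2}.$$

Averaging over pairs and using (3.3), we obtain $m_2(Q_\pm)=\pm\Gamma/20$, where $\Gamma=v_{\varphi_1}^\top v_{\varphi_2}$.

Obtain $Q_-'$ from $Q_-$ by replacing each observation, independently with probability $\frac12$, by a fresh draw from $P_0$. This multiplies $m_r$ by $2^{-r}$. The law $P_*=\frac12E(P_h^{\otimes n}+P_{-h}^{\otimes n})$ has $m_1=m_3=0$ and $m_2=\Gamma$. It follows that

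$$Q=(P_*+20\,Q_++160\,Q_-')/181$$

has $m_1=m_2=m_3=0$, and it satisfies (3.2). ∎

**4. Symmetric convex classes.** Let $\mathcal F$ be a convex class of densities on any measure space, symmetric about a member $f_0$ in the sense that $2f_0-f\in\mathcal F$ whenever $f\in\mathcal F$. Let $P_0$ have density $f_0$. The members of $\mathcal F$ are then $f_0(1+h)$, where $h$ ranges over a convex set $\mathcal H=-\mathcal H$, and necessarily $|h|\le1$.

In (1.4) we now allow any seminorm on a linear space containing $\mathcal F$. Estimators take values in this space and have measurable losses. Define

$$\Lambda_n=\sup\{E\|f_0h\|^2:\ h\text{ diffuse, with values in }\mathcal H\}. \tag{4.1}$$

If $h$ is restricted to be non-random, (4.1) becomes a squared modulus of continuity of the kind used for linear functionals by Donoho and Liu [6]. The general result is given in 4A, and its relation to kernel estimators in 4B.

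4A. *Evaluation of the minimax risk.*

THEOREM. *For every such class and seminorm, and every $n\ge2$,*

$$\Lambda_n/209\le M_{n,3}(\mathcal F)\le M_{n,2}(\mathcal F)\le8\Lambda_n. \tag{4.2}$$

*If $\Lambda_n$ is finite, then*

$$\Lambda_n=\min_A\Big\{\frac{\operatorname{tr}A}n+\sup_{h\in\mathcal H}\big(\|f_0h\|^2-\langle Ah,h\rangle\big)\Big\}, \tag{4.3}$$

*where $A$ ranges over the non-negative self-adjoint operators of finite trace on $L^2(P_0)$.*

PROOF. Let $h$ be diffuse with values in $\mathcal H$. By attaching a random sign we may suppose that it is distributed as $-h$. Let $\hat f$ have maximum risk $M$ for $k=3$. Draw $h$, and apply $\hat f$ to an independent sample from $P_h$. Then $E\|\hat f-f_0(1+h)\|^2\le M$. By (3.2) the unconditional law of the sample is at most $181Q$, so that $E\|\hat f-f_0\|^2\le181M$. Minkowski's inequality gives

$$E\|f_0h\|^2\le(1+181^{1/2})^2M\le209M,$$

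which proves the first inequality in (4.2).

A diffuse $h$ has $E\langle Ah,h\rangle\le\operatorname{tr}A/n$. Hence $\Lambda_n$ is at most the expression in braces in (4.3), for every $A$. For the converse, suppose $\Lambda_n<\infty$. We must find $A$ such that

$$\|f_0h\|^2\le\Lambda_n-\operatorname{tr}A/n+\langle Ah,h\rangle\quad\text{for all }h\in\mathcal H. \tag{4.4}$$

Take a finite set $\{h_l\}\subset\mathcal H$ containing 0. Maximize $\sum\pi_l\|f_0h_l\|^2$ over probability vectors $\pi$, subject to $\sum\pi_l\,h_l\otimes h_l\le I/n$ on the span of the $h_l$. The maximum is at most $\Lambda_n$, and the constraint holds strictly for the unit mass at 0. Finite-dimensional Lagrange duality therefore supplies a multiplier $A\ge0$ satisfying (4.4) for these $h_l$. Extend it by zero on the orthogonal complement.

The trace is lower semicontinuous on non-negative operators in the weak operator topology. So, for each $h$, the non-negative operators satisfying (4.4) form a closed set. For $h=0$ this set is bounded in norm, and hence compact. We have shown that these sets have the finite intersection property. Thus (4.4) has a solution, and (4.3) follows.

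Write this solution as $A=\sum a_j\,\phi_j\otimes\phi_j$, with $\phi_j$ orthonormal. The vector $\psi(x)=(a_j^{1/2}\phi_j(x))_j$ lies in $\ell^2$ almost surely, and $\int|\psi|^2dP_0=\operatorname{tr}A$. Put $m(h)=\int\psi\,dP_h$ and $\bar\psi=(1/n)\sum\psi(X_i)$. Since $P_h\le2P_0$, a pairwise independent sample from $P_h$ satisfies

$$E|\bar\psi-m(h)|^2\le2\operatorname{tr}A/n.$$

Choose a sequence in $\mathcal H$ whose image is dense in $m(\mathcal H)$. Let $\hat h$ be its first member for which $|\bar\psi-m(\hat h)|$ is within $\eta>0$ of the infimum. Then $|m(\hat h)-m(h)|\le2|\bar\psi-m(h)|+\eta$. Applying (4.4) to $(\hat h-h)/2\in\mathcal H$, we get

$$\|f_0\hat h-f_0h\|^2\le4(\Lambda_n-\operatorname{tr}A/n)+|m(\hat h)-m(h)|^2.$$

Take expectations and let $\eta\to0$. The estimators $f_0(1+\hat h)$ show that $M_{n,2}\le4\Lambda_n+4\operatorname{tr}A/n\le8\Lambda_n$. ∎

The estimator just used is of the minimum kernel distance type, whose tolerance of dependence was studied by Chérief-Abdellatif and Alquier [4]. By (4.2), for these classes no other method gains more than an absolute constant under pairwise independence.

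4B. *Classes invariant under translation.*

THEOREM. *Suppose in addition that the space is a torus or a finite abelian group, with its uniform probability measure, and that $f_0=1$. Let $\mathcal F$ and the seminorm be invariant under translation. If $\Lambda_n<\infty$, then*

$$\Lambda_n=\min_{\delta\in L^2}\Big\{\frac{\|\delta\|_2^2}n+\sup_{h\in\mathcal H}\big(\|h\|^2-\|\delta*h\|_2^2\big)\Big\}. \tag{4.5}$$

*Form (1.1) with a minimizing $\delta$, and fit $g\in\mathcal F$ so as nearly to minimize $\|\delta*g-\hat f_n\|_2$. The risk of this estimator, for pairwise independent samples, exceeds $8\Lambda_n$ by at most an arbitrarily small amount.*

PROOF. Let $A$ satisfy (4.4), and define $\Phi_\delta(\chi)=\langle A\chi,\chi\rangle^{1/2}$ for each character $\chi$, extending $A$ to complex functions. Then $\delta$ is real and $\|\delta\|_2^2=\operatorname{tr}A$. The average of $\langle Ah,h\rangle$ over the translates of $h$ is $\|\delta*h\|_2^2$. So (4.4) holds for the operator with this quadratic form, and (4.5) follows from (4.3). In the preceding proof we may now take $\psi(x)=\delta(\cdot-x)$, for which $\bar\psi=\hat f_n$. ∎

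EXAMPLES.

(1) *The distribution function.* Let $\mathcal F$ be the densities on $[0,1]$ bounded by 2, and measure error by the largest difference between distribution functions. Then $M_{n,2}$ and $M_{n,3}$ are both of exact order $(\log n)^2/n$. Thus no estimator has uniformly the usual order $1/n$.

For the lower bound, put $N=\lfloor n^{1/2}/2\rfloor$ and

$$h(x)=2n^{-1/2}\sum_{j=1}^N\sin2\pi j(x-a),$$

with $a$ uniform on $2N+1$ equally spaced points of the circle. Then $|h|\le1$, and $h$ is diffuse because its Fourier coefficients have modulus at most $n^{-1/2}$. Its integral over the half circle starting at $a$ is $(2/\pi)n^{-1/2}\sum1/j$, summed over odd $j\le N$. Its seminorm is at least half of this, and (4.2) applies.

For the upper bound, use the empirical distribution function and the Rademacher–Menshov argument. Transform the observations to be uniform. Among dyadic intervals of a given length, the largest error in the empirical frequency has mean square at most $1/n$. Adding over $m=\lceil\log_2n\rceil$ lengths bounds the root mean square error by $mn^{-1/2}+2^{-m}$.

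(2) *The fitting step in 4B cannot always be omitted, even for the M.I.S.E.* Let the group be $\mathbb Z_q^2$, with $q$ an odd prime, and let $n\ge q^5$. Let $Z$ consist of the $2(q-1)$ frequencies $\pm(j,j^2)$, $j\ne0$. Define $b$ by $\Phi_b(0)=0$, $\Phi_b=n^{-1/2}q^{1/4}$ on $Z$, and $\Phi_b=n^{-1/2}q^{-1/4}$ elsewhere. Then $|b|\le1$. Let $\mathcal H$ consist of the functions $h=\sum\nu_xb(\cdot-x)$ with $\nu_x$ real and $\sum|\nu_x|\le1$.

Write $\hat\nu(\chi)=\sum\nu_x\chi(x)$. Non-trivial Gauss sums have modulus at most $q^{1/2}$, so $\sum_Z|\hat\nu|^2\ge2(q\sum\nu_x^2-q^{1/2}-1)$. The sum of $|\hat\nu|^2$ over all frequencies is $q^2\sum\nu_x^2$. Consequently

$$\|h\|_2^2\le\tfrac32\sum_Z|\Phi_h|^2+2q/n.$$

Taking $\Phi_\delta^2=\frac32$ on $Z$ and 0 elsewhere in (4.5) gives $M_{n,2}\le40q/n$. But every kernel estimator has M.I.S.E. at least $J_n^*(1+b)\ge(q^2-1)/(4nq^{1/2})$ at the density $1+b$. The ratio is unbounded as $q\to\infty$.

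**5. A family with two parameters on the line.** Let $f$ be a bounded density on $[0,1]$ whose characteristic function decreases algebraically of degree $p>\frac12$. An example is $f(x)=2(1-x)$, with $p=1$. Fix an integer $r\ge p$. Let $f_0$ be the convolution of $f$ with the uniform density on $[-1,r+2]$, so that $f_0=1/(r+3)$ on $[0,r+2]$. Put

$$b_w(x)=\frac{2^{-r}}{(r+3)\sup f}\sum_{l=0}^r(-1)^l\binom rl f(x-lw).$$

Let $\mathcal G$ consist of the densities $f_0+b_w(\cdot-a)$, for $0\le a,w\le1$. It contains $f_0$, since $b_0=0$.

THEOREM. *Both $M_{n,2}(\mathcal G)$ and $M_{n,3}(\mathcal G)$ are of the exact order $n^{-1+1/(2p)}$ of $J_n^*(f)$, and a kernel estimator attains this order. For independent observations, $M_{n,n}(\mathcal G)=O((\log n)/n)$.*

PROOF. Constants may depend on $f$ and $r$. Every $g\in\mathcal G$ has $|\Phi_g|\le2|\Phi_f|$. The kernel with $\Phi_\delta=n|\Phi_f|^2/(1+n|\Phi_f|^2)$ therefore has M.I.S.E. at most

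$$\frac2\pi\int\frac{|\Phi_f(t)|^2}{1+n|\Phi_f(t)|^2}\,dt=O(n^{-1+1/(2p)}).$$

For the lower bound, note that $|\Phi_{b_w}(t)|$ is a constant multiple of $|\sin(tw/2)|^r|\Phi_f(t)|$. Since $r\ge p$, it is at most $Cw^p$. Integrating its square over $[1/w,2/w]$ shows that $\|b_w\|^2\ge cw^{2p-1}$ for small $w$.

Let $P_0$ have density $f_0$, and put $h_a=b_w(\cdot-a)/f_0$. Then $|h_a|\le1$, and $h_a$ vanishes outside $[0,r+2]$. By Parseval's formula,

$$\int_0^1\langle h_a,\varphi\rangle^2da\le\sup|\Phi_{b_w}|^2\int_0^{r+2}\varphi^2dx\le Cw^{2p}\langle\varphi,\varphi\rangle.$$

Choose $w$ so that $Cw^{2p}=1/(2n)$. Translation is continuous in $L^2$, so $h_a$ is diffuse when $a$ is uniform on a sufficiently fine grid. Now repeat the first step of the proof in 4A, using only the term $P_h^{\otimes n}$ in (3.2). This gives

$$M_{n,3}(\mathcal G)\ge\|b_w\|^2/(1+362^{1/2})^2\ge cn^{-1+1/(2p)}.$$

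The last assertion is standard. Since $p>\frac12$, the translates of $f$ depend on the shift in a Hölder continuous way in $L^2$. So $\mathcal G$ has an $n^{-1/2}$-net with at most $Cn^C$ members. Let $\hat g$ minimize $\|g'\|^2-(2/n)\sum g'(X_i)$ over the net, and let $g^*$ be the member nearest to the true density $g$. Write $\nu_n$ for the empirical measure minus the true one. Then

$$\|\hat g-g\|^2\le1/n+2\nu_n(\hat g-g^*).$$

The class is uniformly bounded. By Bernstein's inequality, with probability at least $1-1/n$ every $g'$ in the net satisfies

$$\nu_n(g'-g^*)\le C\Big[\|g'-g^*\|\Big(\frac{\log n}n\Big)^{1/2}+\frac{\log n}n\Big].$$

On this event $\|\hat g-g\|^2=O((\log n)/n)$, and off it the loss is bounded. ∎

**General conclusions.** Under the conditions of 2A, the minimum M.I.S.E. of Watson and Leadbetter is an asymptotic minimax bound for all estimators, given the information used to derive it. A first order improvement requires more knowledge of the density, or more than pairwise independence. For symmetric convex classes the single quantity $\Lambda_n$ determines the risk within absolute constants, and under the invariance conditions of 4B a kernel estimator followed by a fit achieves that order.

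Three questions are not settled here. One is the exact constant on the whole line when $|\Phi_g|\le|\Phi_f|$ is imposed at every real frequency. Another is the exact constant in (2.3) under three-wise independence. The third is the evaluation of $M_{n,2}$ for general classes without symmetry, for which Section 3 gives only a lower bound.
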